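# Two Topics Suffice for Unsupervised Speech Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised speech recognition (UASR) trains a recognizer to make its output look like unpaired text. Existing guarantees that such a recognizer is also correct assume known boundaries and a mapping that treats each unit in isolation. Real speech, however, is coarticulated and unsegmented, and real recognizers use context. We show that both assumptions can be removed when the language has at least two unlabeled topics, one of which is a generic hidden Markov model. In such a language, no recognizer can emit distribution-matched text faster than the speaker talks, and every recognizer that keeps pace is exactly correct. The speech may be continuous and noisy, and the recognizer may insert, delete, reorder and randomize, provided that its context has finite mean. For discrete speech and bounded context, we also prove that the error rate is within a constant factor of an $N$-gram matching loss. Counterexamples show that the main theorem fails with one topic, with Markov topics, without the condition on pace, and without locality.

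## 1 Introduction

Recognizers learned from *unpaired* speech and text could bring speech technology to languages with no transcribed audio. Current systems (Baevski et al., 2021; Tseng et al., 2024; Wang et al., 2025) share one principle, *distribution matching*: the recognizer is adjusted until its transcripts have the statistics of real text. The basic theoretical question is when a transcript that looks right must also be right.

The known answers concern a much simpler problem than the one these systems solve. For their syllable-level system SylCipher, Wang et al. (2025) prove zero error under the assumptions that speech features are one-hot, true boundaries are given, and both the encoders and the true recognizer act on one syllable at a time. SylCipher itself learns its boundaries under a syllable-count constraint and uses a contextual encoder.

Context creates a real obstacle. A contextual recognizer can treat acoustic noise as a random seed and generate fluent text unrelated to what was said. It can also exchange phrases of equal probability. A theory of contextual UASR must explain what rules out such solutions.

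We show that topical variation, combined with a syllable count, rules them out. Each spoken syllable carries some evidence about the topic, and local processing cannot create more. Real text carries that evidence at a fixed rate. A recognizer that outputs realistic text at full speed therefore cannot lose any of it. We prove that, for almost every language in a broad class, the only way to lose none is to copy the text.

Our contributions are as follows.

1. We prove identifiability of UASR for all acoustic channels and recognizers with finite mean context, with no boundaries, topic labels or invertibility assumption (Theorem 1). To our knowledge, this is the first such result for contextual, variable-length recognizers.
2. We extend the guarantee to mismatched topic proportions and unlabeled speakers (Corollary 1), and show that one topic suffices when there is no noise (Theorem 2).
3. For discrete speech and bounded context, we bound the unsupervised error by a constant times the sum of the best supervised error and the estimation error (Theorem 3).
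4. We give a counterexample for the removal of each main hypothesis (Theorem 4).

**Paper organization.** After discussing earlier work in Section 2, we set up the model in Section 3, state the guarantees in Section 4, and test their hypotheses in Section 5. Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

**Theory of unsupervised speech recognition.** Wang et al. (2023) identify a unit-by-unit recognizer from positional unigram distributions, given boundaries and spectral conditions on the language. Wang et al. (2025, 2026) reduce an entropy-constrained objective to that result. Yang et al. (2026) bound the classification error for a memoryless channel between sequences of equal length, again under a rank condition on positional unigrams. Our condition on the language is different, since our languages are stationary and their positional unigram matrix has rank one. Our class of channels and recognizers is far larger.

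**Identifiability of unpaired translation.** Measure-preserving maps obstruct unpaired translation in general (Moriakov et al., 2020). Shrestha and Fu (2024) remove them by matching several *labeled* conditional distributions under a diversity assumption, for continuous invertible translators. Hyvärinen and Morioka (2016) use several distributions similarly in nonlinear ICA. We owe the idea of using more than one distribution to these works. Goldwasser et al. (2023) bound the error of a given family of injective translators on random languages.

**Conservation laws in ergodic theory.** The link between sufficiency and equality in data processing goes back to Kullback and Leibler (1951). Parry (1979) and Schmidt (1984) showed that isomorphisms of Markov shifts with finite expected code length preserve the information cocycle and derived invariants from it. Kari and Taati (2015) relate the invariant Gibbs measures of surjective cellular automata to conserved quantities. Our Lemmas 1 and 2 are analogues for random, non-invertible, variable-length maps. They adapt the principles that tight cocycles are coboundaries (Schmidt, 1977) and that coboundaries are detected on periodic orbits (Livšic, 1971).

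## 3 Contextual unsupervised speech recognition

**Text.** Let $\mathcal Y$ be a finite inventory of at least two syllables. A *phrase* is a nonempty finite string. For a stationary law $P$ on $\mathcal Y^{\mathbb Z}$, let $P(w)$ be the probability of seeing the phrase $w$ at a given position. A *topic* is a stationary law that gives every phrase positive probability and satisfies, for some constant $C$,

$$C^{-1}P(u)P(v)\le P(uv)\le C\,P(u)P(v)\quad\text{for all phrases }u,v.\tag{1}$$

Examples include smoothed $n$-gram models, softmax language models with a finite context, and hidden Markov models (HMMs). Throughout, HMMs have finitely many states and positive parameters.

A *language* is a mixture $P=\sum_{j=1}^m\pi_jP_j$ of distinct topics with positive weights, as in topic-mixture language models (Iyer and Ostendorf, 1999). A long recording has one unobserved topic and a text $Y$ drawn from it.

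**Speech and recognizer.** Let $U_t$ be i.i.d. uniform variables on $[0,1]$, independent of the topic and the text. They supply all other randomness, including durations, acoustic noise and sampling by the recognizer. Put $\omega_t=(Y_t,U_t)$ and let $T$ be the shift.

Syllable $t$ is spoken as a string of frames that depends on $T^t\omega$. The recognizer reads the unsegmented frames and emits syllables. Let $Z_t$ be the possibly empty string emitted while syllable $t$ is spoken. Only this composite map matters.

**Definition.** A *transducer* is a measurable rule $Z_t=F(T^t\omega)\in\mathcal Y^*$ with $\mathbb E|Z_0|<\infty$. It is *local* if there is a measurable radius $R(\omega)\in\{0,1,\dots,\infty\}$ with $\mathbb ER<\infty$ such that every $\omega'$ agreeing with $\omega$ on $[-R(\omega),R(\omega)]$ has the same $F$ and the same $R$.

For example, suppose that coarticulation extends over $r_0$ syllables and that durations are positive with finite mean. A recognizer that sees $r_1$ frames on each side and emits at most one syllable per frame is then local, with $R=r_0+r_1$. An unbounded $R$ also allows pooling between predicted boundaries.

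**Correctness.** Write $Z_{1:n}=Z_1\cdots Z_n$ and $L_n=|Z_{1:n}|$. The *transcript* $\hat Y$ is the concatenation of all the $Z_t$, indexed so that $Z_1Z_2\cdots=\hat Y_1\hat Y_2\cdots$. The learner never sees its division into the $Z_t$. The syllable error rate is

$$\mathrm{SER}=\limsup_{n\to\infty}\tfrac1n\,\mathbb E\,\mathrm{edit}(Z_{1:n},Y_{1:n}).$$

A transducer is *exact* if almost surely there is an integer lag $\delta$ with $\hat Y_{p+\delta}=Y_p$ for all $p$. The lag is unique because $Y$ is almost surely aperiodic. The stationary sequence $\delta_n=\delta\circ T^n$ satisfies

$$L_n=n+\delta_0-\delta_n,\qquad Z_{1:n}=Y_{1-\delta_0\,:\,n-\delta_n}.\tag{2}$$

Hence an exact transducer has $\mathbb E|Z_0|=1$ and $\mathrm{SER}=0$.

## 4 UASR via distribution matching at full rate

### 4.1 Exact recovery

**Distribution matching.** Let $Q(w)$ be the expected number of occurrences of $w$ in $\hat Y$ that start inside $Z_1$. This is the count of $w$ in the transcript per spoken syllable. The *rate* is $\rho=\mathbb E|Z_1|$. A transducer is *matched* if $\rho>0$ and its phrase frequencies are those of the text:

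$$Q(w)=\rho\,P(w)\quad\text{for every phrase }w.\tag{3}$$

**Theoretical guarantee.** Fix $k\ge2$. Let $\Theta$ be the set of pairs $\theta=(\Gamma,O)$ of positive stochastic transition and emission matrices with $k$ hidden states. Let $P_\theta$ be the corresponding stationary HMM.

**Theorem 1.** *Let $m\ge2$ and let $P_2,\dots,P_m$ be any distinct topics. For Lebesgue-almost every $\theta\in\Theta$, the following holds with $P_1=P_\theta$ and any positive weights $\pi$. Every matched local transducer has $\rho\le1$, and it has $\rho=1$ if and only if it is exact.*

The exceptional set is described in Appendix A, and we call $\theta$ *generic* when it lies outside that set. The set does not depend on the acoustics, the architecture or the size of the context. The generic topic may have arbitrarily small weight.

The condition $\rho=1$ is what a syllable-count loss such as SylCipher's aims to enforce. The true count need not even be known. The number of syllables emitted per second is proportional to $\rho$, with a factor that does not depend on the recognizer. So if some local recognizer is exact, the solutions of

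$$\text{maximize the syllables emitted per second, subject to (3),}$$

over local recognizers are precisely the exact ones.

**Domains and speakers.** Under topic $j$, write $\rho_j$ for the rate and $\rho_jQ_j(w)$ for the phrase counts.

**Corollary 1.** *Take the topics of Theorem 1, with $\theta$ generic.*

*(a) A local transducer with $\{Q_1,\dots,Q_m\}=\{P_1,\dots,P_m\}$ and all $\rho_j\ge1$ is exact. Thus the topic proportions of the speech and text corpora may differ arbitrarily.*

*(b) Suppose each recording has one of finitely many speakers, drawn with fixed positive probabilities independently of the text. Suppose each speaker has a local transducer with all $\rho_j=1$. For almost every $\pi$, if the pooled counts satisfy $Q=P$, then all these transducers are exact.*

**Noise-free transcription.** The second topic is needed only to control randomness.

**Theorem 2.** *For almost every $\theta$, the conclusion of Theorem 1 holds for the one-topic language $P=P_\theta$ and all local transducers whose $F$ and $R$ do not depend on $U$.*

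In particular, almost every HMM has no finitary endomorphism with finite mean radius other than the powers of the shift.

### 4.2 Approximate recovery

Speech may be too noisy for any recognizer to be exact, and only finitely many statistics can be estimated. Consider the $N$-gram loss

$$\mathcal L_N=\sum_{|w|=N}|Q(w)-P(w)|.$$

Call a transducer *$(q,r,B)$-bounded* if $R\le r$, $|Z_0|\le B$, and the noise takes values in $\{1,\dots,q\}$ with an arbitrary law. This covers discrete speech tokens with bounded durations and bounded coarticulation.

**Theorem 3.** *In the setting of Theorem 1, let $\theta$ be generic and let all topics be HMMs. For all $q,r,B$ there are $N$ and $C$ such that every $(q,r,B)$-bounded transducer satisfies*

$$\frac{\mathcal L_N}{2N}\le\mathrm{SER}\le C\,\mathcal L_N.$$

Suppose a learner minimizes, over a class of such recognizers, an estimate of $\mathcal L_N$ that is uniformly accurate to within $\eta$. Here $\eta$ accounts for sampling error, domain mismatch of the text, and error in the syllable count. Applying both inequalities gives

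$$\mathrm{SER}(\text{learned})\le 2CN\,\mathrm{SER}(\text{best in the class})+2C\eta.$$

## 5 Ablation studies

We remove the hypotheses of Theorem 1 one at a time. Each counterexample can be run on speech from which the text is locally decodable.

**Theorem 4.**

*(a) **One topic is not enough.** If $P$ is a single HMM, some matched local transducer of rate one has output independent of the text.*

*(b) **Markov topics are not enough.** If all topics are Markov chains of finite order, matched local transducers of rate one can carry arbitrarily little information per syllable about the text.*

*(c) **The rate condition is needed.** If all topics are HMMs, there are matched local transducers of arbitrarily small rate, and hence with SER arbitrarily close to one.*

*(d) **Locality is needed.** If all topics are HMMs, some matched transducer of rate one has output independent of the text given the topic.*

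## 6 Conclusion

For generic languages with two or more topics, distribution matching at full rate has no spurious solution among local recognizers. Neither boundaries nor a context-free mapping is required. The syllable count, used in practice to regularize segmentation, is what separates correct transcripts from fluent invented ones.

**Limitations.** The results concern optima and give no efficient training algorithm. Recordings are idealized as infinitely long, and pronunciation must not depend on the topic. Theorem 3 covers only finite noise alphabets, and its constants are not explicit. We expect them to grow exponentially with $r$, since a recognizer with a long context can guess the topic and then imitate it. We do not know whether $\mathbb ER<\infty$ can be weakened.

## A Proof of Theorems 1 and 2 and Corollary 1

### A.1 Preliminaries

Let $\mu_j$ be the law of $\omega$ under topic $j$. Constants $C$ may change from line to line but never depend on lengths.

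By (1), $\mu_j$ is comparable, up to constant factors, to the product of its marginals on the two sides of any site. An invariant event is measurable on each side up to null sets, so $\mu_j$ is ergodic. Also, applying a fixed permutation to one syllable changes $\mu_j$ by a bounded density.

By (1) again, $\log P_j$ is additive under concatenation up to a bounded error. Hence the limits

$$\lambda_j(w)=\lim_n P_j(w^n)^{1/n}>0,\qquad d_{ij}=\lim_n\frac1n\sum_{|w|=n}P_i(w)\log\frac{P_i(w)}{P_j(w)}$$

exist, and the last sum is $nd_{ij}+O(1)$. Distinct ergodic laws are mutually singular, so that sum is unbounded. Thus $d_{ij}>0$ for $i\ne j$.

**A matched transducer permutes the topics.** If $\rho_j>0$, then $Q_j$ is the law of the transcript read from a uniform position in $Z_1$, under $\mu_j$ weighted by $|Z_1|$. By the ergodic theorem, it is concentrated on sequences whose limiting phrase frequencies are $Q_j$.

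Equation (3) says $\sum_j\pi_j\rho_jQ_j=\rho\sum_j\pi_jP_j$. Compare the distributions of the limiting frequencies on the two sides. The right side has $m$ distinct atoms, so there is a permutation $\sigma$ with

$$Q_j=P_{\sigma j},\qquad \pi_j\rho_j=\rho\,\pi_{\sigma j}.\tag{4}$$

The definition of the counts then gives

$$\mu_j\big(Z_1\ne\emptyset,\ \hat Y_{1:|w|}=w\big)\le\rho_jP_{\sigma j}(w).\tag{5}$$

**Scores.** Fix a topic $i$ and write $\mu=\mu_i$. We treat two cases together.

- For Theorem 1, take $j\ne i$ and put $\Lambda=\log(P_i/P_j)$, $\Lambda'=\log(P_{\sigma i}/P_{\sigma j})$ and $\gamma=\gamma_{ij}=\rho_id_{\sigma i,\sigma j}-d_{ij}$.
- For Theorem 2, put $\Lambda=\Lambda'=-\log P$ and $\gamma=(\rho-1)h$, where $h>0$ is the entropy rate of $P$.

Define $D(s,t)=\Lambda'(Z_{s+1:t})-\Lambda(Y_{s+1:t})$, giving the empty string score zero. For some constant $\kappa$,

$$|D(s,u)-D(s,t)-D(t,u)|\le\kappa\qquad(s\le t\le u).\tag{6}$$

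Up to $O(n/\ell+\ell)$, the score of a phrase of length $n$ is $1/\ell$ times the total score of its subphrases of length $\ell$. The text and transcript have frequencies $P_i$ and $P_{\sigma i}$, so $D(0,n)/n\to\gamma$ almost surely. We write $\bar\Lambda(w)=\lim_n\Lambda(w^n)/n$, and define $\bar\Lambda'$ likewise.

**Cuts.** The *window* of site $s$ is $W_s=[s-R(T^s\omega),\,s+R(T^s\omega)]$. Its *certificate* is the restriction of $\omega$ to $W_s$. Given an integer $M$, call $t$ a *cut* if:

- (C1) $W_s\subset(-\infty,t+M]$ for all $s\le t$;
- (C2) $W_s\subset(t-M,\infty)$ for all $s>t$;
- (C3) $W_{t+1}\subset(t-M,t+M]$ and $Z_{t+1}\ne\emptyset$.

The *marker* of the cut is the restriction of $\omega$ to $(t-M,t+M]$.

Since $\mathbb ER<\infty$, the Borel–Cantelli lemma shows that almost surely every site lies in only finitely many windows. As $\rho_i>0$, we can fix $M$ so that the event $G$ that $0$ is a cut has positive probability.

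We use three lemmas, proved in Appendices B–D.

**Lemma 1.** *We have $\gamma\le0$. If $\gamma=0$, there are a function $g^-$ of $\omega_{\le M}$ and a function $g^+$ of $\omega_{>-M}$, both finite almost everywhere on $G$, such that almost surely, whenever $0$ and $n>0$ are cuts,*

$$|D(0,n)|\le|g^-|+|g^+\circ T^n|+C.$$

**Lemma 2.** *Let $\gamma=0$. Some finite certificates and some markers can be designated as* regular *so that:*

*(i) almost surely all certificates, and the markers of all cuts, are regular;*

*(ii) if a periodic configuration has only regular certificates and has a cut with a regular marker, then the text $y$ and output $z$ of one period satisfy $\bar\Lambda'(z)=\bar\Lambda(y)$.*

Put $A_a=\mathrm{diag}(O_{\cdot a})\Gamma$ and $A_w=A_{w_1}\cdots A_{w_n}$. The limit $\lambda_\theta(w)$ for the topic $P_\theta$ is the Perron eigenvalue of $A_w$, so it is analytic in $\theta$. Write $y\sim z$ if $\lambda_\theta(y)=\lambda_\theta(z)$ for all $\theta\in\Theta$.

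The *span* of two phrases of equal length is the length of the shortest interval containing all positions where they differ. It is zero if they are equal.

**Lemma 3.** *(i) Suppose $\lambda_\theta(y)=c\,\lambda_\theta(z)^e$ for all $\theta$, where $c>0$ and $e\in\{-1,0,1\}$. Then $y\sim z$, and $y$ and $z$ have the same syllable counts.*

*(ii) If $|y|=|y'|$, $y\sim z$, $y'\sim z'$ and $yy'\sim zz'$, then $\mathrm{span}(z,z')=\mathrm{span}(y,y')$.*

**Genericity.** Let $\mathcal C$ be the countable multiplicative group generated by the numbers $\lambda_j(w)$ with $j\ge2$. Consider all relations

$$\lambda_\theta(y)=c\,\lambda_\theta(z)^e\qquad(y,z\text{ phrases},\ c\in\mathcal C,\ e\in\{-1,0,1\}).\tag{7}$$

Call $\theta$ *generic* if every such relation that holds at $\theta$ holds on all of $\Theta$. A nonzero analytic function on the connected set $\Theta$ vanishes only on a null set, so almost every $\theta$ is generic. By Lemma 3(i), no relation with $e=0$ holds at a generic $\theta$. In particular, $P_\theta$ differs from the other topics.

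### A.2 The main argument

**Step 1: the rate.** By (4),

$$\sum_{i\ne j}\pi_i\gamma_{ij}=(\rho-1)\sum_{i\ne j}\pi_id_{ij}.$$

Lemma 1 therefore gives $\rho\le1$, and if $\rho=1$ then every $\gamma_{ij}$ vanishes. The same conclusions are immediate in the case of Theorem 2. Exact transducers have rate one by (2). It remains to prove exactness under each $\mu_i$ when $\gamma=0$.

For Theorem 1, choose $j$ so that exactly one of $i,j$ equals $1$. In both cases, the identity $\bar\Lambda'(z)=\bar\Lambda(y)$ is then a relation of the form (7). By genericity and Lemma 3(i), the conclusion of Lemma 2(ii) becomes $y\sim z$.

**Step 2: closing into periodic configurations.** Let $\omega^p$ be $\omega$ with $Y_p$ changed by a fixed permutation of $\mathcal Y$ that has no fixed point. Its law has bounded density with respect to $\mu$. Fix $a\ge1$, and consider the family consisting of $\omega$ and the $\omega^p$ with $|p|\le a$.

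Almost surely, the members of the family differ in only finitely many certificates, all of them finite. Hence they have a common cut $t\ge a+M$ with a common regular marker.

For $n$ divisible by four, call the restriction of a member to $[-n,n)$ a *block*. Let $E_n$ be the event that, in the periodic extension of every block, all radii are below $n/4$ and all certificates are regular.

In such an extension, the stretch within distance $n/4$ of a site is either part of the block or a suffix followed by a disjoint prefix. By (1), its law is at most a constant times the law of a contiguous stretch under $\mu$. Therefore

$$\mu(E_n^c)\le C\,a\,n\,\mu(R\ge n/4)\longrightarrow0,$$

because $\mathbb ER<\infty$. So almost surely $E_n$ holds for infinitely many $n$. Take such an $n$ with $t+M\le n/4$.

The blocks agree outside $[-a,a]$. In any concatenation of blocks, each site therefore has the same certificate as in the periodic extension of its own block. Thus every block has an output that does not depend on its neighbors. Moreover:

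- sites $s$ of a block with $|s|\le n/2$ have the certificates of the original member;
- all other sites have windows that miss $[-n/4,n/4]$, and the outputs of a block at sites $|s|>n/2$ are the same for every block.

It follows that $t$ is a cut with a regular marker in every concatenation.

Let two blocks $x,x'$ have texts $y,y'$ and outputs $z,z'$. Apply Lemma 2 to the periodic extensions of $x$, $x'$ and $xx'$. By Step 1, we get $y\sim z$, $y'\sim z'$ and $yy'\sim zz'$. By Lemma 3, the outputs have the same syllable counts and the same span as the texts.

**Step 3: reading off the transcript.** The blocks of $\omega$ and $\omega^p$ have texts of span one, so their outputs differ in exactly one position. That position is produced by the sites $|s|\le n/2$, so it corresponds to an index $\psi(p)$ of the transcript $\hat Y$ of $\omega$. Comparing syllable counts gives

$$\hat Y_{\psi(p)}=Y_p.$$

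For large $n$, the index $\psi(p)$ depends on neither $n$ nor $a$, because only finitely many windows contain $p$.

For $p\ne p'$, the blocks of $\omega^p$ and $\omega^{p'}$ have texts of span $|p-p'|+1$. Hence $|\psi(p)-\psi(p')|=|p-p'|$. Since $a$ is arbitrary, $\psi$ is an isometry of $\mathbb Z$.

Finally, if $t$ is a cut and $p>t+M$, changing $Y_p$ does not affect any $Z_s$ with $s\le t$. So $\psi(p)$ is bounded below as $p\to\infty$, which excludes a reflection. Thus $\psi(p)=p+\delta$, and the transducer is exact. This proves Theorems 1 and 2. ∎

### A.3 Proof of Corollary 1

(a) Again $Q_j=P_{\sigma j}$ for a permutation $\sigma$, which is the only part of (4) that the lemmas use. Since all $\rho_i\ge1$, we have $\sum_{i\ne j}\gamma_{ij}\ge0$. By Lemma 1 every $\gamma_{ij}$ vanishes, and the argument above applies.

(b) Comparing limiting frequencies as before shows that each speaker maps each topic to some topic. Let $H_{ji}$ be the probability that the speaker maps topic $j$ to topic $i$. Then $\pi H=\pi$. Only finitely many matrices $H$ are possible, and each $H\ne I$ fixes only a null set of weights. For all other $\pi$ we get $H=I$, and (a) applies to every speaker. ∎

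## B Proof of Lemma 1

Expectations without a subscript are under $\mu(\cdot\mid G)$. List the cuts as $\dots<t_{-1}<t_0=0<t_1<\cdots$. The first-return map $S=T^{t_1}$ is invertible, measure-preserving and ergodic.

By Kac's formula, $t_1$ and $L_{t_1}$ are integrable, and hence so is $D_N=D(0,t_N)$. Also $D_N/N\to\gamma'=\gamma/\mu(G)$ almost surely. By (6), $D_N+\kappa$ is subadditive, so Kingman's subadditive ergodic theorem gives

$$\mathbb ED_N\ge N\gamma'-\kappa.\tag{8}$$

**A data-processing bound.** We claim that, for every $\ell\ge1$,

$$\sum_{N\ge1}\mathbb E\big[e^{D_N};\,L_{t_N}=\ell\big]\le C.\tag{9}$$

Let $H_n$ be the event that $W_1,\dots,W_{n+1}\subset(-M,n+M]$, that $Z_1$ and $Z_{n+1}$ are nonempty, and that $L_n=\ell$. These events are disjoint, and $H_n$ holds whenever $0$ and $n$ are cuts with $L_n=\ell$. The coordinates in $(-M,n+M]$ determine $H_n$, and on $H_n$ they determine $Z_{1:n}$.

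In the case of Theorem 1, the density of $\mu_j$ with respect to $\mu_i$ on these coordinates is $e^{-\Lambda(Y_{1-M:n+M})}\ge C^{-1}e^{-\Lambda(Y_{1:n})}$. Using disjointness and (5),

$$\sum_n\mathbb E_{\mu_i}\big[e^{D(0,n)};H_n\big]\le C\sum_n\mathbb E_{\mu_j}\big[e^{\Lambda'(Z_{1:n})};H_n\big]\le C\sum_{|w|=\ell}\frac{P_{\sigma i}(w)}{P_{\sigma j}(w)}\,\rho_jP_{\sigma j}(w)=C\rho_j.$$

In the case of Theorem 2, on $H_n$ the phrase $Y_{1-M:n+M}$ alone forces the event in (5) with $w=Z_{1:n}$. So $P(Y_{1-M:n+M})\le\rho P(Z_{1:n})$, and $e^{D(0,n)}\le C$ on $H_n$. This proves (9) in both cases.

**Bounded averages.** For $b\ge0$ we have $x^+\le e^{x-b}+b$. Take $x=D_N$ and $b=L_{t_N}/J$, and use (9):

$$\sum_{N=1}^J\mathbb ED_N^+\le C\sum_{\ell\ge1}e^{-\ell/J}+\frac1J\sum_{N=1}^JN\,\mathbb EL_{t_1}\le CJ.$$

Together with (8), this forces $\gamma\le0$.

Now let $\gamma=0$. Then $\mathbb E|D_N|\le2\mathbb ED_N^++\kappa$ by (8). Hence the averages

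$$g_J^+=\frac1J\sum_{N=1}^JD(0,t_N),\qquad g_J^-=\frac1J\sum_{N=1}^JD(t_{-N},0)$$

are bounded in $L^1$. Since $0$ is a cut, all later cuts and outputs are determined by $\omega_{>-M}$, and all earlier ones by $\omega_{\le M}$. So $g_J^+$ and $g_J^-$ are functions of these coordinates, respectively.

**Passing to the limit.** The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence such that the Cesàro means of every further subsequence converge almost everywhere to the same integrable function. Applying it twice gives Cesàro limits $g^+$ and $g^-$ along a common subsequence.

By Kingman's theorem, $D(0,t_N)$ and $D(t_{-N},0)$ are $o(N)$ almost surely. Shifting the range of summation by a fixed $N$ therefore changes $g_J^\pm$ by $o(1)$. By (6), almost surely for all $N\ge1$,

$$|D_N-g^++g^+\circ S^N|\le\kappa,\qquad|D_N+g^--g^-\circ S^N|\le\kappa.$$

So $g^++g^-$ stays within $2\kappa$ of its initial value along almost every forward orbit. By ergodicity it is essentially bounded. The first inequality now gives $|D_N|\le|g^-|+|g^+\circ S^N|+C$. ∎

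## C Proof of Lemma 2

Periodic configurations have probability zero, so we reach them through Lebesgue density points, taken with respect to cubes.

Call a finite certificate *regular* if its noise vector is a density point of the set of noise vectors that, with the same syllables, give the same radius and output.

For an integer $K$, let $\mathcal B_K$ be the set of markers with both of the following properties:

- a set of pasts $\omega_{\le-M}$ of positive probability extends the marker so that (C1) holds at $0$ and $|g^-|\le K$;
- a set of futures $\omega_{>M}$ of positive probability extends it so that (C2) and (C3) hold at $0$ and $|g^+|\le K$.

Call a marker *regular* if, for some $K$, its noise vector is a density point of the set of noise vectors that, with the same syllables, give a member of $\mathcal B_K$.

The law $\mu$ is equivalent to the product of its marginals on the past, the marker and the future. By Fubini's theorem, the marker of almost every cut lies in some $\mathcal B_K$. Only countably many sets are involved, so Lebesgue's density theorem gives (i).

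For (ii), rotating a phrase does not change $\bar\Lambda$ or $\bar\Lambda'$. We may therefore place the cut at $0$. Let $n$ be the period, and let $K$ witness the regularity of the marker.

Fix a large $N$. Keep the syllables on $(-M,Nn+M]$, and perturb each noise value there independently and uniformly by at most $\varepsilon$. With probability tending to one as $\varepsilon\to0$, sites $1,\dots,Nn$ keep their windows and outputs, and both end markers lie in $\mathcal B_K$. The configurations on this interval with these properties therefore have positive measure.

Attach to them the pasts and futures supplied by the definition of $\mathcal B_K$. We obtain an event of positive $\mu$-probability on which $0$ and $Nn$ are cuts, $|g^-|\le K$, $|g^+\circ T^{Nn}|\le K$, and $D(0,Nn)=\Lambda'(z^N)-\Lambda(y^N)$. By Lemma 1,

$$|\Lambda'(z^N)-\Lambda(y^N)|\le2K+C.$$

Divide by $N$ and let $N\to\infty$. ∎

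## D Proof of Lemma 3

(i) Let all rows of $O$ equal $p$, and let $n_a$ count the syllable $a$. Then $\prod_ap_a^{\,n_a(y)-e\,n_a(z)}=c$ on the open simplex, so all the exponents vanish. As $y$ is nonempty, $e=1$ and $c=1$.

(ii) Splitting a hidden state into identical copies does not change the process. We may therefore use two-state HMMs. Number the syllables $a=1,\dots,|\mathcal Y|$ and take

$$\Gamma=\frac12\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix},\quad|\tau|<1,\qquad O_{1a}\propto a,\quad O_{2a}\propto a^2.$$

Then $\det\Gamma=\tau$. Distinct columns $o_a,o_b$ of $O$ are linearly independent and differ in both coordinates.

The determinant of $A_w$ depends only on the syllable counts of $w$. The determinant and the Perron eigenvalue determine the trace. So phrases related by $\sim$ have equal determinants and equal traces. The $2\times2$ identity

$$\det(X-X')=\det X+\det X'-\mathrm{tr}X\,\mathrm{tr}X'+\mathrm{tr}(XX')$$

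now shows that $\det(A_y-A_{y'})=\det(A_z-A_{z'})$ as polynomials in $\tau$.

It suffices to show that, for phrases $w,w'$ of length $n$, the polynomial $\det(A_w-A_{w'})$ determines their span $\ell$. If $\ell=0$, it is identically zero.

Otherwise remove the longest common prefix and suffix, leaving $v,v'$ of length $\ell$. Write $A_v=B_v\Gamma$, where $B_v$ is the product without its last factor $\Gamma$. Up to a positive constant,

$$\det(A_w-A_{w'})=\tau^{\,n-\ell+1}\det(B_v-B_{v'}).$$

If $\ell=1$, the last factor is $\det\mathrm{diag}(o_v-o_{v'})\ne0$. If $\ell\ge2$, then at $\tau=0$ we have $B_v=b\,o_{v_1}o_{v_\ell}^\top$ and $B_{v'}=b'\,o_{v'_1}o_{v'_\ell}^\top$ with $b,b'>0$. The last factor then equals

$$-bb'\det[o_{v_1},o_{v_1'}]\det[o_{v_\ell},o_{v_\ell'}],$$

which is nonzero because $v_1\ne v_1'$ and $v_\ell\ne v'_\ell$. So the polynomial vanishes at $\tau=0$ to order exactly $n-\ell+1$. ∎

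## E Proof of Theorem 3

One edit changes the vector of $N$-gram counts by at most $2N$ in $\ell_1$ norm. This gives the lower bound.

Suppose the upper bound fails. There are only finitely many rules $F$. So there are one rule and noise laws $\nu_N\to\nu$, along a sequence $N\to\infty$, with $\mathcal L_N<\mathrm{SER}/N$. Marginalizing gives $|Q(w)-P(w)|\le\mathcal L_N$ whenever $|w|\le N$. Coupling the noise variables shows that $Q(w)$ is continuous in their law. Hence $Q=P$ under $\nu$, and by Theorem 1 the transducer is exact under $\nu$.

**Step 1: errors are local rewrites.** Work under $\nu$ and topic 1. The lag $\delta_0$ can be read from the right tails of the text and transcript, so it is a function of $\omega_{>-r}$. Using the left tails, it is also a function of $\omega_{\le r}$. By equivalence to a product measure, it is a function of $\omega_{(-r,r]}$. In particular it is bounded, say by $\delta_*$.

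Call a noise symbol *rare* if it lies outside the support of $\nu$. Every finite configuration without rare symbols has positive probability. By (2), for any text,

$$Z_t=Y_{t-\delta_{t-1}\,:\,t-\delta_t}\quad\text{whenever }[t-r,t+r]\text{ contains no rare symbol.}$$

Now use the law $\nu_N$. Put $b=2r+1+\delta_*$, and group the rare sites into maximal clusters in which consecutive sites are at distance at most $2b$. For a cluster from $s$ to $s'$, put $t=s-r-1$, $t'=s'+r$, and

$$u=Y_{s-b\,:\,s'+b},\qquad v=Y_{s-b\,:\,t-\delta_t}\;Z_{t+1:t'}\;Y_{t'+1-\delta_{t'}\,:\,s'+b}.$$

The transcript is obtained from the text by the disjoint rewrites $u\to v$.

The *pattern* of the cluster is the noise on $[s-2b,s'+2b]$. Together with $u$, it determines $v$. Call a pattern *harmful* if $v\ne u$ for some $u$. Let $\epsilon$ be the total frequency of harmful patterns. It is positive because $\mathrm{SER}>0$.

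**Step 2: finitely many patterns dominate.** By Dickson's lemma, every subset of $\mathbb N^q$ has finitely many minimal elements. So the set $\mathcal H$ of harmful patterns whose multiset of rare symbols is minimal is finite. Let $K_0$ bound the number of rare symbols in its members.

Let $\zeta\to0$ be the total probability of the rare symbols. The probabilities of the other symbols stay bounded below. Hence a harmful pattern outside $\mathcal H$ with $K$ rare symbols has frequency at most $C\epsilon\,\zeta^{\max(1,K-K_0)}$. There are at most $C^K$ such patterns, each of length at most $CK$. Together they cause $o(\epsilon)$ edits per syllable.

It follows that $\mathrm{SER}\le C\epsilon$, and so $Q(w)-P(w)=o(\epsilon)$ for each fixed $w$. Also, pairs of patterns from $\mathcal H$ within any fixed distance have frequency $O(\epsilon^2)$, so their effects add to first order.

Pass to a subsequence along which the frequencies of the patterns in $\mathcal H$, divided by $\epsilon$, converge. For $u\ne v$, let $\alpha(u,v)$ be the total limit over the patterns that rewrite $u$ as $v$. These nonnegative weights have finite, nonempty support.

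Let $1_u$ indicate the event $Y_{1:|u|}=u$. For a function $f$ on phrases of a fixed length, let $\partial_{uv}f$ be the change in the sum of $f$ over all subphrases when that occurrence of $u$ is replaced by $v$. We have shown that

$$\sum_j\pi_j\dot P_j(f)=0,\qquad\text{where}\quad\dot P_j(f)=\sum_{u\ne v}\alpha(u,v)\,\mathbb E_j[1_u\,\partial_{uv}f].\tag{10}$$

**Step 3: separating the topics.** Fix a length at which the phrase distributions of all topics differ. Let $\chi_n$ indicate that the empirical distribution of such phrases over the next $n$ syllables is closest to that of $P_j$.

Under $P_i$, outside an event of exponentially small probability, $\chi_n=1\{i=j\}$ on all $O(n)$ subphrases meeting the rewrite, both before and after it. Apply (10) to $f\chi_n$ and let $n\to\infty$. This gives $\dot P_j(f)=0$ for every $j$.

**Step 4: no rewrite survives.** Let $\Lambda=\log(P_1/P_2)$. Conditional probabilities in an HMM forget the remote past uniformly and exponentially fast, since positive matrices contract the projective metric (Birkhoff, 1957). Hence

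$$\Delta=\lim\,[\Lambda(xvx')-\Lambda(xux')]$$

exists uniformly as the contexts $x,x'$ grow, and it is continuous in the infinite contexts.

First take $f(w)=\Lambda(w_{1:n})-\Lambda(w_{1:n-1})$. Then $\partial_{uv}f\to\Delta$ uniformly as $n\to\infty$, so $\dot P_1=0$ gives

$$\sum\alpha(u,v)\,\mathbb E_1[1_u\Delta]=0.$$

Next take $f=e^\Lambda$ on phrases of length $n$, and expand $\mathbb E_2[1_u\partial_{uv}f]$. Each placement of a subphrase containing $v$ contributes

$$\sum_{x,x'}P_2(xux')\,e^{\Lambda(xvx')}=\sum_{x,x'}P_1(xux')\,e^{\Lambda(xvx')-\Lambda(xux')}.$$

Each placement containing $u$ contributes $-P_1(u)$. The partial overlaps contribute $O(1)$ in total, by (1). Dividing $\dot P_2(f)=0$ by $n$ and letting $n\to\infty$ gives

$$\sum\alpha(u,v)\,\mathbb E_1[1_u(e^\Delta-1)]=0.$$

Subtract the two identities. Since $e^\Delta-1-\Delta>0$ unless $\Delta=0$, some rewrite with $u\ne v$ has $\Delta=0$ almost surely. By continuity and full support, it has $\Delta=0$ in every context.

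Applying this rewrite repeatedly shows that $\Lambda(v^n)-\Lambda(u^n)$ and $\Lambda((vu)^n)-\Lambda((uu)^n)$ are bounded. By genericity, $u\sim v$ and $uu\sim vu$. Lemma 3(ii), with $y=y'=z'=u$ and $z=v$, gives $u=v$. This is a contradiction. ∎

## F Proof of Theorem 4

We may give all HMM topics the same number $k$ of states. For topic $j$, let $\nu_j$ be the law of a random map $\xi:[k]\to[k]\times\mathcal Y$ that draws a next state and an emission independently for every current state. This law has full support.

Given an i.i.d. sequence of such maps, go back to the latest one whose next-state component is constant, and run forward. This is coupling from the past (Propp and Wilson, 1996). It generates $P_j$ with a geometric look-back.

**(a)** Generate $\xi_t$ from $U_t$ and ignore the text.

**(d)** Read the topic from the limiting phrase frequencies, and then proceed as in (a).

**(b)** Let $\ell\ge1$ bound the Markov orders. Use the noise to place independent breaks with probability $\varepsilon$. Replace each block between breaks by a uniform phrase with the same length, the same first and last $\ell$ syllables, and the same $(\ell+1)$-gram counts. Leave blocks shorter than $\ell$ unchanged.

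Under every topic, a block is already uniform given these statistics and the rest of the text (cf. Diaconis and Freedman, 1980). So every topic is preserved. Given the breaks, the output depends on the text only through the statistics, which take polynomially many values in the block length. The information rate is therefore $O(\varepsilon\log(1/\varepsilon))$.

**(c)** The construction is in the spirit of a Bernoulli factory (Keane and O'Brien, 1994). Choose a function $f$ of finitely many syllables whose means $c_j$ under the topics are distinct.

Choose a real polynomial $\beta(x)=\sum_p\beta_px^p$ with $\beta(1)=1$ that vanishes to order $k$ at all other eigenvalues of the transition matrices $\Gamma_j$. Every row of $\beta(\Gamma_j)$ is then the stationary distribution of $\Gamma_j$. So the block statistic $\sum_p\beta_p\,f\circ T^p$ has conditional mean $c_j$ given the hidden state at the start of the block.

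Rescale this statistic affinely into $[0,1]$, and toss a coin with that probability. Under topic $j$, disjoint blocks give i.i.d. coins whose bias identifies $j$.

From a group of $n$ coins, guess the topic with the nearest bias. Let $H_{ji}$ be the probability of guessing $i$ under topic $j$. Then $H\to I$ as $n\to\infty$, so for large $n$ the vectors

$$\nu_i'=\sum_j(H^{-1})_{ij}\,\nu_j$$

are probability distributions. On guess $i$, draw $\xi$ from $\nu'_i$. Under topic $j$, disjoint groups now give i.i.d. maps with law exactly $\nu_j$.

Finally, use the noise to select disjoint groups of blocks at an arbitrarily small density $\rho$. Emit one syllable per group by coupling from the past. The radius has exponential tails, $Q=\rho P$, and $\mathrm{SER}\ge1-\rho$. ∎
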